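# Beyond Moments and Tails: The Minimax Regret of Linear Bandits for Every Unimodal Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for linear bandits are usually stated through a tail or moment parameter of the noise. We show that the regret is determined by the Hellinger modulus $\omega(u)$, the largest shift that moves the noise law by at most $u$ in squared Hellinger distance. For every unimodal noise density, with no condition on moments, symmetry or smoothness, the minimax regret in dimension $d$ over $T$ rounds is
$$\sum_{t=1}^T\min\{1,\sqrt d\,\omega(d/t)\}$$
up to a universal power of $\log(dT)$. The upper bound allows adversarially changing action sets, and the lower bound uses one fixed set. We prove upper and lower bounds of the same form for every class of history-dependent noise. We also give one tuning-free algorithm that has $\tilde O(d\sqrt T)$ regret under every fixed i.i.d. noise law and attains the minimax rate of every log-concave law without knowing it. Our algorithms are statistical constructions and are not computationally efficient.

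## 1 Introduction

In a linear bandit, a learner repeatedly selects a vector $x\in\mathbb R^d$ and observes $\langle x,\theta^*\rangle+\eta$. Under Gaussian noise, the minimax regret over $T$ rounds is $\tilde\Theta(d\sqrt T)$ (Dani et al., 2008; Abbasi-Yadkori et al., 2011). If the noise is only known to have a bounded moment of order $1+\epsilon$, the dependence on the horizon becomes $T^{1/(1+\epsilon)}$ (Bubeck et al., 2013; Shao et al., 2018). These results suggest that heavier tails make learning harder.

Zhong et al. (2021) showed that this picture is incomplete. For symmetric noise with $\Pr(|\eta|>y)\le y^{-\alpha}$, which may have no mean, they obtain regret $\tilde O(d\sqrt T)$. Their method replays each arm, needs a lower bound on $\alpha$, and loses a factor exponential in $1/\alpha$. Since moments do not decide the difficulty of the problem, one would like to know what does:

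> *Given the noise, what is the smallest achievable regret, and must the learner know the noise to achieve it?*

Let $\omega$ be the Hellinger modulus of the noise, and put
$$\Psi(\omega)=\sum_{t=1}^T\min\{1,\sqrt d\,\omega(d/t)\}.\tag{1}$$
Our contributions are the following.

- **One formula for every unimodal noise.** The minimax regret is $\tilde\Theta(\Psi(\omega))$, and the hidden factors do not depend on the noise (Theorem 6.2). For example, the rate is $d\sqrt T$ for Cauchy noise. It is $d^{3/2}$ for one-sided Pareto noise, even when the mean is infinite.
- **Bounds for every noise class.** Suppose an adversary picks each noise law from an arbitrary class after seeing the history. The minimax regret then lies between the values of (1) at two variants of the modulus (Theorems 4.1 and 6.1). These values agree for the class of Zhong et al. and for moment classes.
- **Unknown noise.** One algorithm, given only $d$ and $T$, has regret $\tilde O(d\sqrt T)$ under every i.i.d. noise law, with a constant depending on the law. It is minimax optimal, up to logarithms, for all log-concave laws simultaneously (Theorem 4.2 and Corollary 6.3).

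The main obstacle is the dependence on $d$. Suppose a shift of size $\Delta$ carries information $u$ per sample and larger shifts carry little more. A standard confidence set has log-likelihood radius about $d$. It therefore tolerates $d/u$ gross errors in any one of $d$ directions, which allows $d^2/u$ bad rounds. Formula (1) allows only $d/u$. Replaying arms cannot close this gap when the action set changes. We close it with local tests, in which an error affecting few observations pays a proportionally small complexity penalty.

### 1.1 Related Works

Medina and Yang (2016), Shao et al. (2018) and Huang et al. (2023) study linear bandits under a moment condition, the last two with regret $\tilde O(dT^{1/(1+\epsilon)})$. For fixed action sets and independent noise, Tajdini et al. (2025) reduce the dimension factor to $d^{(1+3\epsilon)/(2+2\epsilon)}$ and prove a lower bound with $d^{2\epsilon/(1+\epsilon)}$. Genalti and Metelli (2026) study unknown moment parameters in multi-armed bandits. Kleinberg et al. (2008) observe that a peak or jump in the noise density helps in Lipschitz bandits. Emmenegger et al. (2023) build confidence sets for a known likelihood. We know of no earlier characterization of linear bandit regret for a general noise law.

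The Hellinger modulus is a classical benchmark for estimation (Donoho and Liu, 1991). For a scalar location, Compton and Valiant (2025) show that it is nearly attainable for every known unimodal density, and that it can be unattainable without a shape condition. They and Wang and Gao (2026) also adapt to unknown symmetric log-concave densities.

We borrow several tools. Tests between convex sets of laws go back to Le Cam and Birgé (1983). The detector formulation follows Goldenshluger et al. (2015), and bounded tests are central in Baraud et al. (2017). The packing of points into buckets comes from the eluder analysis of Russo and Van Roy (2013). We also use Gaussian PAC-Bayes smoothing (Audibert and Catoni, 2011), sleeping experts (Freund et al., 1997), predictors that may abstain (Li et al., 2008), and layered elimination (Auer, 2002). The factor $\sqrt d$ in (1) resembles the amplification of misspecification in Lattimore et al. (2020).

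## 2 Preliminaries

### 2.1 Notation

Let $T\ge2$ and $L=\log(4dT)$. The letters $c,C$ denote positive universal constants, and $\tilde O,\tilde\Theta$ hide powers of $L$. We write $\|v\|_V^2=v^\top Vv$. The variables $G,G'$ are independent standard Gaussians.

For a law $P$ on $\mathbb R$, its shift by $z$ is $P+z$. The squared Hellinger distance is $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$, and between sets of laws it means the infimum over pairs. Recall that $H$ is a metric, $H^2$ is convex, and $H^2\le \mathrm{TV}\le\sqrt2H$. We often use Ville's inequality: a nonnegative supermartingale started at $1$ never exceeds $1/\delta$, with probability at least $1-\delta$.

### 2.2 Linear Bandits

The parameter $\theta^*$ lies in the unit ball of $\mathbb R^d$. In round $t$, an adversary who knows $\theta^*$ and the past presents a finite nonempty subset $\mathcal X_t$ of the unit ball. Its size is unrestricted, so compact sets can be handled by discretization. The learner chooses $x_t\in\mathcal X_t$ and observes $y_t=\langle x_t,\theta^*\rangle+\eta_t$.

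A *noise class* $\mathcal N$ is any nonempty set of laws on $\mathbb R$. We assume that the conditional law of $\eta_t$, given everything up to the choice of $x_t$, belongs to $\mathcal N$. We write $\mathbb E_t$ for the corresponding conditional expectation. The case $\mathcal N=\{P\}$ is i.i.d. noise. Define
$$\mathrm{Regret}(T)=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}\langle x,\theta^*\rangle-\langle x_t,\theta^*\rangle\Big).$$
The minimax regret $R^*(\mathcal N)$ is the smallest worst-case expected regret of a learner who knows $\mathcal N$.

### 2.3 Hellinger Moduli

For a law $P$, let $F$ be its distribution function and $h(z)=H(P,P+z)$. A density is *unimodal* if it is nondecreasing up to some point and nonincreasing afterwards. It may be unbounded. For a class $\mathcal N$, let $\mathcal N[r]$ be the convex hull of all convolutions $Q*U$, where $Q\in\mathcal N$ and $U$ is a law on $[-r,r]$.

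**Definition 2.1.** Fix $\kappa\in(0,1/4]$. With all suprema over $z\in[0,10]$, define
$$\begin{aligned}
\omega_P(u)&=\sup\{z: h^2(z)\le u\},\\
\omega^{\rm thr}_P(u)&=\sup\{z: H^2(\mathrm{Ber}(F(y-z)),\mathrm{Ber}(F(y)))\le u\text{ for all }y\},\\
\omega^-_{\mathcal N}(u)&=\sup\{z:\text{there are }Q_w\in\mathcal N\text{ with }H^2(Q_0,Q_w+w)\le u\text{ for all }|w|\le z\},\\
\omega^+_{\mathcal N}(u)&=\sup\{z: H^2(\mathcal N[\kappa z],\mathcal N[\kappa z]+z)\le u\}.
\end{aligned}$$

The first is the usual modulus. The second sees only whether the noise exceeds a threshold. The third requires a whole interval of shifts to be confusable. The fourth lets each hypothesis be blurred by a fraction of the shift. The cap $10$ is only a convenience.

Each modulus is nondecreasing and equals $10$ for $u\ge1$, so $\Psi(\omega)\ge\min\{d,T\}$. For $A\ge1$, grouping the rounds into blocks of length $\lceil A\rceil$ gives
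$$\sum_{t\le T}\min\{1,\sqrt d\,\omega(Ad/t)\}\le4A\,\Psi(\omega).\tag{2}$$
Consequently,
$$\sum_{t\le T}\min\big\{2,\,C\sqrt{dL}\,\big(\omega(Ad/t)+1/T\big)\big\}\le CA\sqrt L\,\Psi(\omega).\tag{3}$$

## 3 Robust Tests for Arbitrary Noise

We first turn a Hellinger separation into a bounded test. We then show how to combine such tests along an adaptively chosen sequence of actions.

### 3.1 Detectors

**Lemma 3.1.** *Let $\mathcal P,\mathcal Q$ be convex sets of densities on $\mathbb R$ with $H^2(\mathcal P,\mathcal Q)\ge u$. There is a Borel function $\phi:\mathbb R\to[-1,1]$ such that $\mathbb E_pe^{\phi}\le1-u/7$ for all $p\in\mathcal P$ and $\mathbb E_qe^{-\phi}\le1-u/7$ for all $q\in\mathcal Q$.*

*Proof.* For one pair $p,q$, let $\phi$ be $\frac12\log(q/p)$ clipped to $[-\frac12,\frac12]$. Where no clipping occurs, $pe^\phi+qe^{-\phi}=p+q-(\sqrt p-\sqrt q)^2$. Elsewhere this expression is at most $p+q-(1-e^{-1/2})^2\max\{p,q\}$. Since $(1-e^{-1/2})^2>1/7$, we obtain $\mathbb E_pe^\phi+\mathbb E_qe^{-\phi}\le2-2u/7$.

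This sum is affine in $(p,q)$. It is convex and weak-* lower semicontinuous in $\phi$ on the weak-* compact ball $\|\phi\|_\infty\le\frac12$. By the minimax theorem, a single $\phi$ satisfies $a+b\le2-2u/7$, where $a=\sup_p\mathbb E_pe^\phi$ and $b=\sup_q\mathbb E_qe^{-\phi}$. Adding the constant $\frac12\log(b/a)\in[-\frac12,\frac12]$ makes both suprema equal to $\sqrt{ab}\le1-u/7$. ∎

The same calculation applies to two Bernoulli laws. In that case $\phi$ is increasing in the likelihood ratio.

### 3.2 Buckets and Depth

Suppose at most $T$ vectors $x_1,x_2,\dots$ are presented in turn. They have norm at most $2$ and dimension $d'\le d+1$. Some of them are stored in buckets $B_1,\dots,B_T$, with Gram matrices
$$V_j=T^{-2}I+\sum_{x\in B_j}xx^\top.$$
Bucket $j$ *covers* $x$ if $\|x\|_{V_j^{-1}}\le1$. In that case $\langle x,v\rangle^2\le\|v\|_{V_j}^2$ for every $v$. The *depth* of $x$ is the largest $J\in\{0,\dots,T\}$ such that buckets $1,\dots,J$ all cover $x$. To *store* a vector of depth $J<T$ is to add it to $B_{J+1}$. Vectors of depth $T$ are never stored.

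Each addition at least doubles $\det V_j$. Hence each bucket holds at most
$$D=\lceil(d+1)\log_2(1+4T^3)\rceil$$
vectors, and $10\le D\le CdL$.

We test shifts in the grid $Z=\{\pm10(1+\kappa/8)^{-i}:i\ge0\}\cap\{|z|\ge1/T\}$, which has at most $40L/\kappa$ points. Put
$$r_z=\frac{\kappa|z|}2,\qquad\tau_z=\frac{r_z}{10\sqrt L},\qquad K_{j,z}(v)=\frac{\|v\|_{V_j}^2}{2\tau_z^2},$$
$$\delta=\frac1{T^4|Z|},\qquad \ell=1+\log\frac1\delta,\qquad\Lambda=\frac{10^7L^3}{\kappa^3}.$$
With these choices,
$$\Pr(\tau_z|G|>r_z/2)\le1/T,\qquad\Pr(\tau_z|G|\le r_z/8)\ge3/4.\tag{4}$$

The quantity $K_{j,z}(v)$ will be the penalty for testing an error vector $v$ at scale $z$. The next lemma shows that, at some scale, the penalty is small compared with the number of observations that $v$ affects. Their ratio does not depend polynomially on $d$.

**Lemma 3.2.** *Let $\|v\|\le5$, $\Delta\ge1/T$ and $J\ge5L$. Suppose some $x$ of depth at least $J$ has $|\langle x,v\rangle|>3\sqrt D\Delta$. Then there are $j<J$ and $z\in Z$ with $|z|>\Delta$ such that*
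$$\ell\le K_{j,z}(v)\le\frac{\Lambda k}{16J},$$
*where $k$ counts the vectors $x_s$ in buckets $j+1,\dots,J$ with $|\langle x_s,v\rangle-z|\le r_z/4$.*

*Proof.* Write $E_i=\|v\|_{V_i}^2$ and $S_j=\sum_{i=j}^JE_i$. Coverage of $x$ gives $E_i>9D\Delta^2$ for all $i\le J$. Also $S_1\le125T$, so $S_1/S_J\le e^{4L}$. Some $j<J$ therefore has $S_j/S_{j+1}\le e^{4L/(J-1)}$, which implies
$$E_j\le 16L\,S_{j+1}/J.$$

In each $E_i$ with $i\le J$, the regularizer and the vectors with $|\langle x_s,v\rangle|\le\Delta$ contribute at most $(25+D)\Delta^2\le E_i/2$. Consider the remaining vectors in buckets $j+1,\dots,J$. Round each value $\langle x_s,v\rangle$ away from zero to the nearest $z\in Z$. The rounding error is at most $r_z/4$. By pigeonhole, some $z$ with $|z|>\Delta$ has $kz^2\ge S_{j+1}/(2|Z|)$. Hence
$$K_{j,z}(v)=\frac{200L\,E_j}{\kappa^2z^2}\le\frac{6400L^2|Z|\,k}{\kappa^2J}\le\frac{\Lambda k}{16J}.$$

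Finally, $k\ge1$, and bucket $j$ covers each counted vector. Thus $E_j\ge z^2/2$ and $K_{j,z}(v)\ge100L/\kappa^2\ge\ell$. ∎

We next explain why $K_{j,z}$ is a sufficient penalty. Fix $j$ and $z$. Let $\mathcal S_j$ be the set of past rounds whose vector had depth at least $j$ when it was presented.

Let $A_s$ be the following $d'\times(d'+T)$ matrix. Its first $d'$ columns form $T^{-1}I$. Column $d'+i$ equals $x_i$ if $x_i$ entered $B_j$ before round $s$, and is zero otherwise. Thus $A_sA_s^\top$ is the value of $V_j$ in round $s$. For $s\in\mathcal S_j$, define
$$a_{s,j}=A_s^\top(A_sA_s^\top)^{-1}x_s,\qquad\sigma_s=\tau_z\|a_{s,j}\|.$$
Both are known before the reward of round $s$. Coverage gives $\|a_{s,j}\|\le1$, so $\sigma_s\le\tau_z$.

**Lemma 3.3.** *For any bounded Borel functions $f_s$, at any time and for every $v$,*
$$\sum_{s\in\mathcal S_j}\mathbb E_Gf_s(\langle x_s,v\rangle+\sigma_sG)\le K_{j,z}(v)+\log W,$$
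*where*
$$W=\mathbb E_{\zeta\sim N(0,\tau_z^2I)}\exp\sum_{s\in\mathcal S_j}f_s(\langle a_{s,j},\zeta\rangle).$$
*If the $f_s$ are adapted and $\mathbb E_se^{f_s(w)}\le1$ for every $w$, then with probability at least $1-\delta$ we have $W\le1/\delta$ at all times.*

*Proof.* At time $t$, put $\zeta_v=A_t^\top v$, so that $\|\zeta_v\|^2=\|v\|^2_{V_j}$. The vector $a_{s,j}$ vanishes on the columns filled from round $s$ onwards. Hence $A_ta_{s,j}=x_s$ and $\langle a_{s,j},\zeta_v\rangle=\langle x_s,v\rangle$. Apply the Donsker–Varadhan inequality to $N(\zeta_v,\tau_z^2I)$, whose relative entropy from $N(0,\tau_z^2I)$ is $K_{j,z}(v)$. Under the additional hypothesis $W$ is a supermartingale, and Ville's inequality applies. ∎

### 3.3 Theoretical Guarantees of the Local Tests

In this subsection every presented vector of depth below $T$ is stored, and $y_s=\langle x_s,\theta^*\rangle+\eta_s$ for an arbitrary $\theta^*\in\mathbb R^{d'}$.

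A *detector* is a pair $(z,\phi)$ with $z\in Z$ and $\phi:\mathbb R\to[-1,1]$. It is *valid* if $\mathbb Ee^{\phi(\eta+w)}\le1$. It has *power* $\beta>0$ if $\mathbb Ee^{-\phi(\eta+z+w)}\le e^{-\beta}$. Both conditions must hold for all $|w|\le r_z$ and all laws of $\eta$ in the noise class.

The detector *rejects* $\theta$ if $S(\theta,v)>K_{j,z}(v)+\ell$ for some $j$ and $v$, where
$$S(\theta,v)=\sum_{s\in\mathcal S_j}\mathbb E_{G,G'}\Big[\mathbf 1\big\{|\langle x_s,v\rangle+\sigma_s(G+G')-z|\le \tfrac{r_z}2\big\}\,\phi\big(y_s-\langle x_s,\theta\rangle+\sigma_sG\big)\Big].$$
In words, $v$ points to the rounds in which $\theta$ is alleged to be wrong by $z$, and the detector is applied to those rounds.

**Theorem 3.4 (Confidence width).** *Fix a list of at most $T|Z|$ valid detectors. With probability at least $1-2/T^2$, the following hold at all times.*

*(a) No detector rejects $\theta^*$.*

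*(b) Let $\Delta\ge1/T$ and $J\ge1$ be such that every $z\in Z$ with $|z|>\Delta$ has a listed detector of power $\Lambda/J$. Suppose $\|\theta^*-\theta\|\le5$ and $|\langle x,\theta^*-\theta\rangle|>3\sqrt D\Delta$ for some $x$ of norm at most $2$ and depth at least $J$. Then $\theta$ is rejected by a detector whose $z$ has the sign of some $\langle x_s,\theta^*-\theta\rangle$.*

*Proof.* We apply Lemma 3.3 twice for each $j$ and each detector. The total failure probability is at most $2T^2|Z|\delta=2/T^2$.

For (a), take
$$f_s(w)=\mathbb E_G\big[\mathbf 1\{|w+\sigma_sG-z|\le r_z/2,\ |\sigma_sG|\le r_z\}\,\phi(\eta_s+\sigma_sG)\big].$$
Validity and Jensen's inequality give $\mathbb E_se^{f_s(w)}\le1$. By (4), $S(\theta^*,v)$ differs from $\sum_s\mathbb E_{G'}f_s(\langle x_s,v\rangle+\sigma_sG')$ by at most $1$. Thus $S(\theta^*,v)\le K_{j,z}(v)+\ell$ for all $v$.

For (b), let $\beta$ be the largest power of the detector, if it has one. Put $\lambda_s(w)=\Pr_{G'}(|w+\sigma_sG'-z|\le r_z/2)$ and take
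$$f_s(w)=\mathbf 1\{|w-z|\le r_z\}\,\lambda_s(w)\,\big(\beta-\phi(\eta_s+w)\big).$$
Since $0\le\lambda_s\le1$, Jensen's inequality again gives $\mathbb E_se^{f_s(w)}\le1$.

Let $v=\theta^*-\theta$ and $w_s=\langle x_s,v\rangle+\sigma_sG$. Then $S(\theta,v)=\sum_s\mathbb E_G[\lambda_s(w_s)\phi(\eta_s+w_s)]$. By (4), $\lambda_s(w)\le1/T$ whenever $|w-z|>r_z$. Lemma 3.3 therefore gives
$$S(\theta,v)\ge\beta\sum_{s\in\mathcal S_j}\mathbb E_G\big[\mathbf 1\{|w_s-z|\le r_z\}\lambda_s(w_s)\big]-K_{j,z}(v)-\ell.$$

The hypotheses force $\Delta<10$, so some detector has power $\Lambda/J$. No power exceeds $1$, and hence $J\ge\Lambda\ge5L$. Take $j,z,k$ from Lemma 3.2, and a detector at $z$ with $\beta\ge\Lambda/J$. By (4), each of the $k$ counted rounds contributes at least $1/2$ to the last sum. Since $\beta k/2\ge8K_{j,z}(v)$ and $\ell\le K_{j,z}(v)$, the detector rejects $\theta$. The claim about the sign follows from $k\ge1$. ∎

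## 4 Generic Algorithmic Framework for Arbitrary Noise

### 4.1 A Bandit Algorithm Based on Depth

Theorem 3.4 says that deep actions are well estimated. The algorithm therefore plays the shallowest action that could still be optimal.

> **Algorithm 1 (Shallowest plausible action).** In each round $t$:
> 1. Form a set $\mathcal C_t$ of unrejected parameters in the unit ball.
> 2. Call $x\in\mathcal X_t$ *plausible* if it is optimal in $\mathcal X_t$ for some $\theta\in\mathcal C_t$. If $\mathcal C_t$ is empty, every action is plausible.
> 3. Play a plausible action of least depth, and store it.

### 4.2 Theoretical Guarantees

**Theorem 4.1 (Every noise class).** *For every class $\mathcal N$ and every $\kappa\in(0,1/4]$,*
$$R^*(\mathcal N)\le C\kappa^{-3}L^{9/2}\,\Psi(\omega^+_{\mathcal N}).$$

*Proof.* For $z\in Z$, let $U$ be uniform on $[-r_z,r_z]$. Let $\mathcal P$ be the convex hull of the laws $Q*U+w$ with $Q\in\mathcal N$ and $|w|\le r_z$. These laws have densities and lie in $\mathcal N[\kappa|z|]$. Apply Lemma 3.1 to $\mathcal P$ and $\mathcal P+z$, and convolve the resulting function with $U$. By Jensen's inequality, this gives a valid detector. It has power $u/7$ whenever $|z|>\omega^+_{\mathcal N}(u)$.

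Run Algorithm 1 with these detectors, and work on the event of Theorem 3.4. Suppose $x_t$ has depth $J$ and is optimal for $\theta\in\mathcal C_t$. A truly optimal action $x^*$ is plausible, so its depth is at least $J$. Applying part (b) to both actions gives
$$\langle x^*-x_t,\theta^*\rangle\le\langle x^*-x_t,\theta^*-\theta\rangle\le6\sqrt D\,\big(\omega^+_{\mathcal N}(7\Lambda/J)+1/T\big).\tag{5}$$
For $J=0$ we read the modulus as $10$, and the bound is trivial.

At most $D$ rounds have any given depth below $T$. If we sort the rounds by depth, the $i$-th has depth at least $i/(2D)$ for $i>D$. For every $i$, the modulus in (5) is therefore at most $\omega^+_{\mathcal N}(14\Lambda D/i)$. Now apply (3) with $A=C\Lambda L$. The failure event adds at most $2$ to the expected regret. ∎

For i.i.d. noise, valid detectors can be built with no knowledge of the law. The reason is that the probability of falling below the $q$-quantile is controlled by $q$ alone. The position of that quantile becomes one more unknown coordinate.

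**Theorem 4.2 (Unknown noise).** *There is an algorithm, depending only on $d$ and $T$, such that for every i.i.d. noise law $P$,*
$$\mathbb E\,\mathrm{Regret}(T)\le CL^{9/2}\,\Psi(\omega_P^{\rm thr}).$$
*In particular, if $P$ gives mass at least $\gamma>0$ to some interval of length $\sigma>0$, the expected regret is $\tilde O(\sigma d\sqrt T/\gamma+d/\gamma^2)$.*

*Proof.* Take $\kappa=1/4$, and present each action to the buckets as $(x,1)$. Use the levels $\sin^2(i\pi/(2T))$ for $1\le i<T$. For a level $q$, let $c_q=\inf\{y:F(y)\ge q\}$. We regard the model as having parameter $(\theta^*,c_q)$ and noise $\eta-c_q$.

*Detectors.* The list for level $q$ has one detector for each pair $(z,p)$, where $z\in Z$ and $p$ is a level with $p<q$ if $z>0$ and $p>q$ if $z<0$. This detector is $\phi(a)=\psi(\mathbf 1\{a\le z/2\})$, where $\psi$ is given by Lemma 3.1 for $\mathrm{Ber}(q)$ against $\mathrm{Ber}(p)$. Thus $\phi$ is nondecreasing for $z>0$ and nonincreasing for $z<0$.

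For $|w|\le r_z=|z|/8$, the probability that $\eta-c_q+w\le z/2$ is at least $q$ if $z>0$ and at most $q$ if $z<0$. So every detector is valid, whatever $P$ is. By the same monotonicity, it has power $H^2(\mathrm{Ber}(p),\mathrm{Ber}(q))/7$ provided that
$$F(c_q-3|z|/8)\le p\ \text{ for }z>0,\qquad F(c_q+3|z|/8)\ge p\ \text{ for }z<0.\tag{6}$$

Let $\mathcal C_t$ contain those $\theta$ in the unit ball such that, for every level $q$, some pair $(\theta,c)$ with $c\in\mathbb R$ is unrejected by the list for $q$. With probability at least $1-2/T$, Theorem 3.4 holds for all levels. Then $\theta^*\in\mathcal C_t$ throughout.

*A powerful level.* Let $x_t$ have depth $J\ge1$. Put $u=217\Lambda/J$, $z_0=\omega_P^{\rm thr}(u)+1/T$ and $\Delta=3z_0$. We show that the regret of this round is at most $6\sqrt D\Delta$. We may assume $3\sqrt D\Delta<1$.

Note that $H^2(\mathrm{Ber}(\sin^2a),\mathrm{Ber}(\sin^2b))=1-\cos(a-b)$ for $a,b\in[0,\pi/2]$. By the choice of $z_0$, for some $y$ the angles of $F(y-z_0)$ and $F(y)$ differ by more than $\sqrt{2u}$. Divide this angular interval into five equal parts. Each part is longer than the grid spacing $\pi/(2T)$. Choose levels $p_-<q<p_+$ inside the first, third and fifth parts.

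Then $H^2(\mathrm{Ber}(p_\pm),\mathrm{Ber}(q))\ge u/31$ and $c_q\in(y-z_0,y]$. It follows that $F(c_q-z_0)<p_-$ and $F(c_q+z_0)>p_+$. So (6) holds for all $|z|>\Delta$, and these detectors have power $\Lambda/J$.

*The intercept.* Let $x_t$ be optimal for $\theta\in\mathcal C_t$, and let $(\theta,c)$ be unrejected at this level $q$. By Theorem 3.4(b), the pair $(\theta^*,c_q-2)$ is rejected by a detector with $z>0$. If $c\le c_q-4$, every residual of $(\theta,c)$ is at least the corresponding residual of that pair. The same nondecreasing detector would then reject $(\theta,c)$. The case $c\ge c_q+4$ is symmetric.

Hence $v=(\theta^*-\theta,c_q-c)$ has norm at most $5$. Part (b) now gives
$$\langle x^*-x_t,\theta^*\rangle\le\langle(x^*,1),v\rangle-\langle(x_t,1),v\rangle\le6\sqrt D\Delta.$$
Summing as in Theorem 4.1 proves the first claim.

For the second claim, let $z\le\sigma$. Some interval $(y-z,y]$ has mass at least $\gamma z/(2\sigma)$. Since $H^2\ge\mathrm{TV}^2/2$, we get $\omega_P^{\rm thr}(u)\le3\sigma\sqrt u/\gamma$ for $u\le\gamma^2/9$. Substitute this into (1). ∎

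**Remark 4.3.** Every law has some pair $(\sigma,\gamma)$. So when all actions share one noise law, $\sqrt T$ regret needs neither symmetry nor any knowledge of the tail.

## 5 An Optimal Algorithm for Every Unimodal Noise

The modulus $\omega^+$ can be much larger than $\omega_P$. For example, blurring erases the information in a narrow spike that sits on a wide background. To use such information, a test must be centered almost exactly.

We let a Bayesian forecaster supply the center. It makes few mistakes in total, but it does not say when they occur. The buckets will certify individual forecasts. Throughout this section, $\kappa=1/4$.

### 5.1 Testing an Exact Center

**Lemma 5.1.** *Let $P$ have a unimodal density.*

*(a) The function $h$ is even and is nondecreasing on $[0,\infty)$.*

*(b) If $\bar P$ is any mixture of the laws $P+w$ with $|w-z|\le|z|/8$, then $h(z)\le9H(P,\bar P)$.*

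*(c) Let $P'=P*\mathrm{Unif}[-\rho,\rho]$ and $z\ge16\rho$. Then $H^2(P',P'+z)\ge h^2(z)-8(\rho/z)^{1/4}$.*

*Proof.* Place the mode of the density $f$ at $0$, and put $g=\sqrt f$.

(a) Evenness follows from translation invariance. The level sets $I_a=\{g>a\}$ are nested intervals, so $|I_a\cap(I_b+z)|$ is nonincreasing in $z\ge0$. Its integral over $a,b>0$ equals $1-h^2(z)$.

(b) By reflection, assume $z>0$. Put $b=7z/16$, so that all the shifts lie in $[2b,3b]$. Let $\bar g$ be the square root of the density of $\bar P$, and put $e=g-\bar g$. Three comparisons hold almost everywhere.

- The difference $g(y)-g(y-b)$ can be positive only for $y<b$. There $\bar g(y)\le g(y-b)$, so the difference is at most $e(y)$.
- For $y<2b$, the function $\bar g$ is nondecreasing. Hence $g(y-b)-g(y)\le e(y-b)-e(y)$.
- For $y>2b$, we have $\bar g(y+b)\ge g(y-b)$ and $g(y+b)\le g(y)$. Hence $g(y-b)-g(y)\le-e(y+b)$.

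Thus $|g(y)-g(y-b)|\le|e(y-b)|+|e(y)|+|e(y+b)|$, which gives $h(b)\le3H(P,\bar P)$. Finally, $h(z)\le h(3b)\le3h(b)$.

(c) Put $b=\sqrt{\rho z}$ and let $f'$ denote the density of $P'$. The tails of $f$ are monotone and $f(y)\le1/|y|$, so $\int_{|y|>b}|f-f'|\le2\rho/(b-\rho)\le3\rho/b$. Outside $[-b,b]\cup[z-b,z+b]$, smoothing therefore raises the affinity $\int\sqrt{f(y)f(y-z)}\,dy$ by at most $2\sqrt{3\rho/b}$.

On each of the two intervals, one of the two smoothed densities is at most $2/z$. By Cauchy–Schwarz, each interval contributes at most $\sqrt{4b/z}$ to the new affinity. The three terms sum to at most $8(\rho/z)^{1/4}$. ∎

**Lemma 5.2.** *Let $P$ have a unimodal density, let $h^2(z)\ge u$, and put $\beta=u/1134$. There is a function $M_z:\mathbb R\to[e^{-1/2},e^{1/2}]$ such that, for $\eta\sim P$,*
$$\mathbb E\,M_z(\eta+w)\le1-\beta+6h^2(w)\quad\text{for all }w,\tag{7}$$
$$\mathbb E\,M_z(\eta+w)^{-1}\le1-\beta\quad\text{for }|w-z|\le|z|/8.\tag{8}$$

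*Proof.* Lemmas 5.1(b) and 3.1 give $\phi$ with $\mathbb E_Pe^\phi\le1-2\beta$, and with $\mathbb E_{P+w}e^{-\phi}\le1-2\beta$ for $|w-z|\le|z|/8$. Set $M_z=e^{\phi/2}$. Jensen's inequality gives (8).

For (7), put $b=M_z-1$. Then $|b|\le1$ and $\mathbb E_Pb\le-\beta-\frac12\mathbb E_Pb^2$. If $p,q$ are the densities of $P$ and $P+w$, then
$$\int b\,(q-p)=\int2b\sqrt p\,(\sqrt q-\sqrt p)+\int b\,(\sqrt q-\sqrt p)^2\le\tfrac12\mathbb E_Pb^2+6h^2(w).$$
Adding the two bounds proves (7). ∎

### 5.2 An Audited Forecaster

Suppose for now that $\theta^*$ lies in a known finite subset $\Theta$ of the unit ball, with $\log|\Theta|\le CdL$. Given $u\in(0,1]$, set
$$\Delta=\max\{1/T,\omega_P(u)\},\qquad\beta=u/1134,\qquad J=\lceil\Lambda/\beta\rceil,\qquad Z_u=\{z\in Z:|z|>\Delta\}.$$

For each $z\in Z_u$, a population of experts bets that the forecast is wrong by about $z$. The experts are pairs $(j,\zeta)$. Their initial wealth is the probability measure $\mathrm{Unif}\{1,\dots,T\}\otimes N(0,\tau_z^2I)$. Each population bets against its own reserve, which starts at $1$.

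> **Algorithm 2 (Audited forecaster at level $u$).**
>
> *Forecast.* For an action $x$, let $R_x$ be the posterior predictive law of its reward under the uniform prior on $\Theta$. Let $m(x)$ minimize $H(P+m,R_x)$ over $m\in\{\langle x,\theta\rangle:\theta\in\Theta\}$. The action is *certified* if $\bar x=(x,m(x))$ has depth at least $J$.
>
> *Update,* performed only when an uncertified action $x_s$ is played. For each $z\in Z_u$:
> 1. Expert $(j,\zeta)$ is *awake* if $\bar x_s$ has depth at least $j$ and $|\langle a_{s,j},\zeta\rangle-z|\le r_z/2$.
> 2. Let $\pi_{s,z}$ be the awake wealth divided by the sum of the awake wealth and the reserve.
> 3. Put $M=M_z(y_s-m(x_s))$ and $N=1-\pi_{s,z}+\pi_{s,z}M$. Multiply the awake wealth by $M/N$ and the reserve by $1/N$.
>
> Store $\bar x_s$ if $\pi_{s,z}\le1/2$ for all $z\in Z_u$. Then update the posterior.

Step 3 conserves wealth. For each $z$, the experts and the reserve together always hold exactly $2$.

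### 5.3 Theoretical Guarantees

**Theorem 5.3.** *With probability at least $1-3/T^3$, Algorithm 2 makes at most $CdL^4/u$ updates, and at all times every certified action satisfies $|\langle x,\theta^*\rangle-m(x)|\le3\sqrt D\Delta$.*

*Proof.* Index the updates by $s$, and let $\xi_s=\langle x_s,\theta^*\rangle-m(x_s)$ be the forecast error. We use Ville's inequality at most $1+|Z|+T|Z|$ times, each with failure probability $\delta$.

*Total error.* We use the standard bound for Bayes mixtures (Yang and Barron, 1999). Let $P_s=P+\langle x_s,\theta^*\rangle$, and let $\varrho_s$ be the ratio of the densities of $R_{x_s}$ and $P_s$ at $y_s$. Then $\prod_s\varrho_s\ge1/|\Theta|$, while $\prod_s\sqrt{\varrho_s}\,e^{H^2(R_{x_s},P_s)}$ is a supermartingale. The choice of $m$ gives $h(\xi_s)\le2H(R_{x_s},P_s)$. Therefore
$$\sum_sh^2(\xi_s)\le2\log|\Theta|+4\log(1/\delta)\le CdL.\tag{9}$$

*Number of updates.* We may assume $J\le T$, since otherwise the claimed bound exceeds $T$. Only buckets $1,\dots,J$ are used, so at most $JD\le CdL^4/u$ updates store a vector.

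Fix $z$, and let $M_s,N_s$ be the quantities in step 3. The reserve is at most $2$, so $\prod_sN_s\ge1/2$. By (7), $\prod_sN_s\exp(\beta\pi_{s,z}-6h^2(\xi_s))$ is a supermartingale. Together with (9), this gives $\beta\sum_s\pi_{s,z}\le CdL$. An update that stores nothing has $\pi_{s,z}>1/2$ for some $z$. There are at most $CdL^2/u$ such updates.

*Accuracy.* Put $v=(\theta^*,-1)$, so that $\langle\bar x_s,v\rangle=\xi_s$. Fix $j$ and $z$, and define
$$g_s=\log(M_s/N_s)\in[-\tfrac12,\tfrac12],\qquad\lambda_s=\Pr\nolimits_G(|\xi_s+\sigma_sG-z|\le r_z/2).$$
Apply the deterministic part of Lemma 3.3 with $f_s(w)=\mathbf 1\{|w-z|\le r_z/2\}\,g_s$. Here $W$ is $T$ times the wealth of the experts with index $j$, so $W\le2T$. Hence
$$\sum_{s\in\mathcal S_j}\lambda_sg_s\le K_{j,z}(v)+\log(2T).$$

Let $\mathcal S'$ consist of the $s\in\mathcal S_j$ with $|\xi_s-z|\le r_z$. By (4), the other rounds change this sum by at most $1$. For $s\in\mathcal S'$, inequality (8) gives
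$$\mathbb E_se^{-g_s}=\pi_{s,z}+(1-\pi_{s,z})\,\mathbb E_sM_s^{-1}\le e^{-(1-\pi_{s,z})\beta}.$$
Thus $\exp\sum_{s\in\mathcal S'}\lambda_s\big((1-\pi_{s,z})\beta-g_s\big)$ is a supermartingale. We obtain, at all times,
$$\beta\sum_{s\in\mathcal S'}\lambda_s(1-\pi_{s,z})\le K_{j,z}(v)+2\ell.\tag{10}$$

Suppose a certified action has $|\langle\bar x,v\rangle|>3\sqrt D\Delta$, and take $j,z,k$ from Lemma 3.2. Each counted round was stored, so it has $\pi_{s,z}\le1/2$. It also has $\lambda_s\ge1/2$ by (4). The left side of (10) is then at least $\beta k/4\ge4K_{j,z}(v)$. The right side is at most $3K_{j,z}(v)$, a contradiction. ∎

**Theorem 5.4.** *For every $P$ with a unimodal density, $R^*(\{P\})\le CL^{9/2}\,\Psi(\omega_P)$.*

*Proof.* We first discretize. The learner adds independent $\mathrm{Unif}[-\rho,\rho]$ noise to each reward, with $\rho=(16T)^{-5}$. The resulting law $P'$ is unimodal, because convolution with a log-concave density preserves unimodality (Ibragimov, 1956). By Lemma 5.1(c),
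$$\omega_{P'}(u)\le\max\{1/T,\omega_P(2u)\}\qquad\text{for }u\ge1/T.$$

Let $\Theta$ be a $\rho/T^2$-net of the unit ball with $\log|\Theta|\le CdL$. Replace $\theta^*$ by its nearest net point in the conditional law of each smoothed reward, and leave the conditional laws of the action sets and actions unchanged. Since $\mathrm{TV}(P',P'+w)\le|w|/(2\rho)$, the law of the interaction changes by at most $1/T$ in total variation. The expected regret changes by at most a constant. We may therefore assume $\theta^*\in\Theta$.

Run a separate copy of Algorithm 2 for $P'$ at each level $u_i=2^{-i}$, where $1\le i\le\lfloor\log_2T\rfloor$. Write $m_i$ for its forecast and $\varepsilon_i=3\sqrt D\max\{1/T,\omega_{P'}(u_i)\}$ for its accuracy. In each round, start with $\mathcal A=\mathcal X_t$ and $i=1$, and proceed as follows.

- If copy $i$ fails to certify some action in $\mathcal A$, play that action and update copy $i$ only.
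- Otherwise, keep the actions with $m_i(x)\ge\max_{\mathcal A}m_i-2\varepsilon_i$ and pass to level $i+1$.

The last copy has $J>T$ and certifies nothing, so some action is always played.

With probability at least $1-3/T^2$, Theorem 5.3 holds for all copies. An optimal action then survives every elimination. A round played at level $i$ has regret at most $\min\{2,4\varepsilon_{i-1}\}$, where we take $u_0=1$. At most $CdL^42^i$ rounds are played at levels up to $i$. If we sort the rounds by level, the $t$-th therefore has $u_{i-1}\le CdL^4/t$. Apply (3) with $A=CL^4$. ∎

## 6 Lower Bound and Minimax Rates

### 6.1 A Lower Bound for Every Noise Class

We want to hide a parameter of norm about $\sqrt d\,\Delta$ using noise that can only hide shifts of size $\Delta$. The adversary does this by running a perceptron (Novikoff, 1962). The perceptron tracks the mean rewards to within $\Delta$, and its few updates reveal little about the parameter.

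**Theorem 6.1.** *For every class $\mathcal N$,*
$$R^*(\mathcal N)\ge cL^{-5/2}\,\Psi(\omega^-_{\mathcal N}).$$
*The bound holds with the fixed action set $\mathcal X=\{\pm1/\sqrt d\}^d$.*

*Proof.* Put $g(t)=\min\{1,\sqrt d\,\omega^-_{\mathcal N}(d/t)\}$. Since $\Psi\le L\max_{t\le T}tg(t)$, it suffices to force regret $ctg(t)/L^{3/2}$ for each $t\le T$ with $g(t)>0$. If $t<256L$, draw $\theta^*$ uniformly from $\mathcal X$. The first round then has expected regret $1$, which is enough. Otherwise set
$$u=\frac dt,\qquad n=\Big\lfloor\frac t{256L}\Big\rfloor,\qquad k=\Big\lfloor\sqrt{1+\tfrac d{16L}}\Big\rfloor,\qquad\Delta=\tfrac12\min\{\omega^-_{\mathcal N}(u),1/k\}.$$
Draw $\theta^*$ uniformly from $k\Delta\,\mathcal X$. Note that $g(t)/(16\sqrt L)\le k\Delta\le1$.

*The noise laws.* Take $Q_w$ from the definition of $\omega^-_{\mathcal N}$, and put $P_w=Q_w+w$. Let $R$ be the average of $P_w$ over the grid $\mathcal G=(\Delta/d)\mathbb Z\cap[-\Delta,\Delta]$. For $w\in\mathcal G$, we have $H^2(P_w,R)\le4u$ and $dP_w/dR\le2d+1$.

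If $dP/dR\le B$, then $\mathrm{KL}(P\|R)\le2(2+\log B)H^2(P,R)$ (Birgé and Massart, 1998). Hence $\mathrm{KL}(P_w\|R)\le16Lu$.

*The adversary.* It keeps a vector $m$, initially zero. After $x_s$ is chosen, and for as long as $|\langle x_s,\theta^*-m\rangle|>\Delta$, it updates
$$m\leftarrow m+\Delta\,\mathrm{sign}(\langle x_s,\theta^*-m\rangle)\,x_s.$$
Let $m_s$ be the result. Then $w_s=\langle x_s,\theta^*-m_s\rangle$ lies in $\mathcal G$. The adversary draws $\eta_s\sim Q_{w_s}$, so $y_s$ has law $P_{w_s}+\langle x_s,m_s\rangle$.

Each update lowers $\|\theta^*-m\|^2$ by more than $\Delta^2$, so there are at most $k^2-1$ updates. Let $\Gamma$ be the list of their times and signs during the first $n$ rounds. It takes at most $(2n+1)^{k^2-1}\le e^{d/16}$ values. The list and the actions together determine every $m_s$.

*Information.* Consider a reference experiment that does not involve $\theta^*$. In it, $\Gamma$ is uniform, the learner acts as usual, and $y_s\sim R+\langle x_s,m_s\rangle$. Given $\theta^*$, the likelihood ratio of the real experiment to the reference is at most
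$$e^{d/16}\prod_{s\le n}\frac{dP_{w_s}}{dR}\big(y_s-\langle x_s,m_s\rangle\big).$$
So the mutual information between $\theta^*$ and the first $n$ rounds satisfies $I\le d/16+16Lun\le d/8$.

For each fixed $x\in\mathcal X$, the variable $\langle x,\theta^*\rangle$ is centered and sub-Gaussian with variance proxy $(k\Delta)^2/d$. As in Russo and Zou (2016), the Donsker–Varadhan inequality gives
$$\mathbb E\langle x_s,\theta^*\rangle\le k\Delta\sqrt{2I/d}\le k\Delta/2\qquad(s\le n).$$
The optimal value is $k\Delta$. The expected regret is therefore at least $nk\Delta/2\ge ctg(t)/L^{3/2}$. ∎

When $\mathcal N=\{P\}$, every $Q_w$ equals $P$. The noise is then i.i.d., and the perceptron appears only in the analysis.

### 6.2 Matching Rates

**Theorem 6.2 (Minimax regret).** *There are universal constants $c,C>0$ such that, for all $d\ge1$, all $T\ge2$ and every $P$ with a unimodal density,*
$$cL^{-5/2}\,\Psi(\omega_P)\le R^*(\{P\})\le CL^{9/2}\,\Psi(\omega_P).$$
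*The same bounds hold if the action set is required to be fixed.*

*Proof.* Lemma 5.1(a) gives $\omega^-_{\{P\}}=\omega_P$. Combine Theorems 5.4 and 6.1. ∎

Many familiar laws have $h^2(z)\asymp z^q$ on $[0,10]$ (Ibragimov and Has'minskii, 1981). Evaluating (1) gives the rates below. Each is capped at $T$ and holds up to logarithms and constants depending on the law.

| Noise | Exponent $q$ | Minimax regret |
|---|---|---|
| Gaussian, Cauchy, Student's $t$ with any degrees of freedom | $2$ | $d\sqrt T$ |
| Gamma or Weibull with shape $q\in(1,2)$ | $q$ | $d^{1/2+1/q}\,T^{1-1/q}$ |
| Uniform, exponential, one-sided Pareto of any index | $1$ | $d^{3/2}$ |
| Gamma or Weibull with shape $q\in(0,1)$ | $q$ | $d^{1+q/2}$ |

**Corollary 6.3.** *For every $P$ with a log-concave density, the algorithm of Theorem 4.2 has expected regret at most $CL^8R^*(\{P\})$.*

*Proof.* We use a reverse data-processing inequality (Pensia et al., 2023; for densities, see Compton and Valiant, 2025, Theorem 2.2 and Remark 2.3). If two densities have squared Hellinger distance $a$, then some likelihood-ratio threshold maps them to Bernoulli laws at squared distance at least $a/(1800\log(4/a))$.

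A log-concave location family has monotone likelihood ratio, so the threshold set is a half-line. Thus $\omega_P^{\rm thr}(u)\le\omega_P(CLu)$ for $u\ge1/T$. Now apply (2) and Theorems 4.2 and 6.2. ∎

**Corollary 6.4.** *The following rates hold with hidden factors independent of $\alpha>0$ and $\epsilon\in(0,1]$.*

*(a) For the class of symmetric laws with $\Pr(|\eta|>y)\le y^{-\alpha}$ for all $y>0$,*
$$R^*=\tilde\Theta\big(\min\{T,(1+1/\alpha)\,d\sqrt T\}\big).$$

*(b) For the class of centered laws with $\mathbb E|\eta|^{1+\epsilon}\le1$,*
$$R^*=\tilde\Theta\big(\min\{T,\,d^{\frac{1+3\epsilon}{2+2\epsilon}}\,T^{\frac1{1+\epsilon}}\}\big).$$

*Proof.* By Theorems 4.1 and 6.1, it suffices to bound $\omega^-$ from below and $\omega^+$ from above. Take $\kappa=1/4$. For the upper bounds, let $z\le10$, $P_0\in\mathcal N[z/4]$ and $P_1\in\mathcal N[z/4]+z$.

(a) Put $A=\max\{1,1/\alpha\}$, and consider the density $A^{-1}\cos^2(\pi y/(2A))$ on $[-A,A]$. It belongs to the class, since $\Pr(|\eta|\le y)\ge y/A\ge1-y^{-\alpha}$ for $1\le y\le A$. It has $h^2(z)\le\pi^2z^2/(8A^2)$, so $\omega^-(u)\ge\min\{10,cA\sqrt u\}$.

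Let $\psi$ be clipping to $[-4,4]$. For any law in the class, $w\mapsto\mathbb E\psi(\eta+w)$ is odd and nondecreasing. For $w\ge0$ it is at least $(1-e^{-\alpha})\min\{w,1\}$. The means of $\psi(\cdot-z/2)$ under $P_0$ and $P_1$ thus differ by at least $cz/A$. They differ by at most $8\sqrt2H(P_0,P_1)$, so $\omega^+(u)\le CA\sqrt u$.

(b) Put $p=1+\epsilon$. For $u\le1$, let $A=u^{-1/p}/2$. For $|w|\le uA$, let $Y_w$ equal $\pm A$ with probabilities $(u\pm w/A)/2$, and $0$ otherwise. Then $Y_w-w$ is centered and has $L^p$ norm at most $1$. The laws of $Y_w$ and $Y_0$ are within squared Hellinger distance $u$. Hence $\omega^-(u)\ge u^{1-1/p}/2$.

The means of $P_0$ and $P_1$ differ by at least $z/2$, and both laws have $L^p$ norm at most $14$. Let $f_0,f_1$ be their densities with respect to a common measure. Hölder's inequality gives
$$\frac z2\le\int|y|\,(\sqrt{f_0}+\sqrt{f_1})^{2/p}\,|\sqrt{f_0}-\sqrt{f_1}|^{2-2/p}\le C\,\big(H^2(P_0,P_1)\big)^{1-1/p}.$$
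So $\omega^+(u)\le Cu^{1-1/p}$. ∎

**Remark 6.5.** Part (a) replaces the exponential dependence on $1/\alpha$ in Zhong et al. (2021) by the optimal linear one, and its lower bound uses i.i.d. noise. Part (b) extends the upper bound of Tajdini et al. (2025) to changing action sets. Its lower bound uses history-dependent noise, so it does not settle the gap in their independent-noise model.

## 7 Conclusion

For every unimodal noise density, the minimax regret of linear bandits is given by (1) up to logarithmic factors, for both fixed and adversarially changing action sets. The tail of the noise matters only through the Hellinger modulus. For log-concave noise, the learner can reach this rate without knowing the law.

Three questions remain. The logarithmic factors have not been optimized. For general noise classes, the moduli $\omega^-$ and $\omega^+$ can differ, and we do not determine the rate in those cases. Finally, we do not know when the rate (1) can be attained in polynomial time.
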